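# The Price of Lazy Transfer Between Low Variance Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A bias shared by a sequence of linear tasks can be refreshed after every point ("aggressive") or only between tasks ("lazy"). We show that laziness has an unavoidable polynomial cost, even when one vector is optimal for all tasks. Consider $T$ tasks with $n$ points each in dimension $d$, and let $H$ be the Euclidean length of the sequence of predictions made by the common vector. If each task receives $M$ bits from the past, enough to store at least one vector, then the minimax regret for Lipschitz losses is, up to logarithmic factors,
$$H\sqrt{\Gamma},\qquad \Gamma=\min\big\{T\min(n,d),\ d+d^2\min(n,d)/M\big\}.$$
A lazy bias therefore loses a factor of up to $\sqrt{\min(n,d)}$ against an aggressive one, and closing the gap takes about $\min(n,d)$ vectors. The lower bound holds for every kind of meta-parameter and every within-task algorithm. The upper bound is attained by a parameter-free method. The same quantity $\Gamma$ determines the minimax transfer risk and the minimax rates for the square loss.

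## 1 INTRODUCTION

Many meta-learning methods summarize past tasks by one vector, which serves as a bias or starting point for the next task. This looks most natural when the optimal weight vectors of the tasks are close to each other. When they coincide, there seems to be nothing else to transfer.

Denevi, Stamos and Pontil [6] gave two parameter-free methods of this kind. Both regret bounds contain a term for the spread of the tasks around a vector $\theta$ and a term for learning $\theta$. Up to logarithms, the second term is $\|\theta\|\sqrt{nT}$ for their aggressive method and $\|\theta\|n\sqrt T$ for their lazy one. They attribute the factor $\sqrt n$ to the frequency of the updates, without proving a separation. They also ask whether the aggressive rate can be carried over to new tasks.

We study how far the second term can be improved. The norm $\|\theta\|$ is a pessimistic scale when the inputs are badly conditioned, because $\langle x,\theta\rangle$ can be much smaller than $\|x\|\|\theta\|$. We therefore measure $\theta$ by the size $H$ of its predictions, as in scale-invariant online learning. On this scale the two update schedules have different limits.

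**Contributions.** We determine the minimax regret against a common vector. Up to logarithmic factors it equals $H\sqrt\Gamma$, with the following values of $\Gamma$.

| Information received from the past | $\Gamma$ |
|---|---|
| One vector before each point | $\min(nT,d)$ |
| One vector before each task | $\min(n,d)\min(T,d)$ |
| $M$ bits before each task | $\min\{T\min(n,d),\ d+d^2\min(n,d)/M\}$ |

The first row follows from known single-task ideas. The other two are, to our knowledge, new in both directions. They have three consequences.

- For $n\le d\le T$, laziness costs the factor $\sqrt n$ that appears in [6]. For methods of the form used there, this holds even with a bias of infinite precision.
- With an $M$-bit meta-parameter, $d^2/M$ training tasks give no worst-case advantage over independent learning, up to logarithms, although all tasks share their minimizer.
- For $T\ge d$, about $d\min(n,d)$ bits are necessary and sufficient to carry the aggressive rate over to new tasks.

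Our upper bounds keep the variance term of [6]. Our lower bounds concern the scale $H$. They do not rule out a lazy method with regret $\|\theta\|\sqrt{nT}$.

**Paper Organization.** Sec. 2 defines the model and Sec. 3 recalls two tools. Sec. 4 sharpens the aggressive method. Sec. 5 gives the lower bounds for lazy methods, and Sec. 6 a matching algorithm. Sec. 7 treats the statistical setting and Sec. 8 lists open questions. Proofs that are only sketched in the text are given in full in the appendix.

**Previous Work.** Lazy bias learning is analyzed in [5, 6, 8]. The lower bound of [8] concerns the spread of the tasks and vanishes when their minimizers coincide. The bounds of [9] apply to unrestricted meta-learners, so they do not measure the cost of a small meta-parameter. Saunshi et al. [17] show that initializations of specific gradient methods fail on tasks with opposite weight vectors. Our tasks have equal weight vectors, and the within-task algorithm is arbitrary.

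Two works are closest to ours. Li, Wu and Braverman [13] relate risk to the rank of a quadratic regularizer, for two regression tasks with a shared minimizer and commuting covariances. Their lower bounds are for that family of algorithms. Dagan, Kur and Shamir [4] prove that $\Omega(d^2)$ bits of one-way communication are needed to approximately solve a linear system split between two parties. In both works the output must also fit the earlier task, and preserving earlier tasks is likewise the subject of [21]. We only ask for good predictions on the current task. The bounds of [16, 18] restrict memory at every step, whereas both of our algorithms may use unlimited memory.

Bounds in terms of $H$ for a single task appear in [3, 10], and sketched second-order methods in [14]. We borrow the reduction to learning a betting fraction from [3], and the addition of parameter-free predictors from [2, 6]. Representing uncertainty by a few random vectors is the idea behind the ensemble Kalman filter [7]. Our main lower bound embeds the indexing problem [11] into tasks that share one linear predictor.

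## 2 SETTING

The learner meets tasks $t=1,\dots,T$ in order. At step $i=1,\dots,n$ of task $t$ it sees $x_{t,i}\in\mathbb R^d$, predicts $\hat y_{t,i}\in\mathbb R$, and then sees $y_{t,i}$. Predictions need not be linear in the input. The data are fixed in advance, the numbers $n$ and $T$ are known, and $d\ge2$. The across-tasks regret is
$$\mathrm{Reg}(w_1,\dots,w_T)=\sum_{t,i}\ell(\hat y_{t,i},y_{t,i})-\ell(\langle x_{t,i},w_t\rangle,y_{t,i}).$$
We write $\mathrm{Reg}(\theta)$ when all $w_t$ equal $\theta$.

A **lazy method with $M$ bits** has two parts. Before task $t$, a meta-algorithm maps all earlier datasets to a meta-parameter $\omega_t\in\{0,1\}^M$. A within-task algorithm then computes $\hat y_{t,i}$ from $t$, $\omega_t$, the earlier points of task $t$, and $x_{t,i}$. The two parts may share a random seed, and their time and memory are unrestricted. The string $\omega_t$ may encode a bias, step sizes, a preconditioner, stored examples or the weights of a network.

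Throughout, we put
$$m=\min(n,d),\quad Q=2ndT,\quad \Lambda=\ln Q,\quad \gamma=Q^{-2},$$
$$\Gamma=\min\Big\{mT,\ d+\frac{d^2m}{M}\Big\},\qquad H(\theta)^2=\sum_{t,i}\langle x_{t,i},\theta\rangle^2+\gamma\|\theta\|^2 .$$
The symbols $c_0,C_0,C$ denote positive universal constants, and $\mathrm{clip}$ is the projection on $[-1,1]$. A *null* point is $(x,y)=(0,0)$, and a null task contains only null points.

**Assumption 1 (Normalized Inputs and Loss).** All inputs satisfy $\|x\|\le1$. The loss is convex and 1-Lipschitz in its first argument. In statements about the square loss we require instead that $|y|\le1$.

This assumption is in force in the rest of the paper.

## 3 PRELIMINARIES

**Within-Task Correction.** We handle differences between tasks with the algorithm of [6]. Fix an initial wealth $\epsilon>0$.

**Proposition 1 (Linear Regret, [6, Prop. 3]).** *Run [6, Alg. 3] with zero bias and initial wealth $\epsilon/T$ on vectors $g_1,\dots,g_n$ of norm at most one. Its iterate $z_i$ depends only on $g_1,\dots,g_{i-1}$. For all $w\in\mathbb R^d$ we have $\sum_i\langle g_i,z_i-w\rangle\le\varphi(\|w\|)$, where*
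$$\varphi(D)=\frac\epsilon T+\Big(2\sqrt2+\sqrt{\ln\big(1+24(nTD/\epsilon)^2\big)}\Big)D\sqrt n .$$

The variance term of [6] is then $\mathrm A(\theta)=\sum_t\varphi(\|w_t-\theta\|)$. It equals $\epsilon$ when all $w_t=\theta$.

**Ridge Regression.** For a positive semidefinite matrix $K$, let $\mathrm{ld}(K)=\ln\det(I+K)$ and
$$F(\rho,K)=\rho^\top(I+K)^{-1}\rho=\max_v\ 2\langle v,\rho\rangle-v^\top(I+K)v. \tag{1}$$
Let $X_t\in\mathbb R^{n\times d}$ have the inputs of task $t$ as rows. For target vectors $c_t\in[-1,1]^n$, define
$$\Sigma_t=\gamma I+\sum_{s<t}X_s^\top X_s,\qquad b_t=\Sigma_t^{-1}\sum_{s<t}X_s^\top c_s,\qquad K_t=X_t\Sigma_t^{-1}X_t^\top,$$
$$\mathrm{OPT}(c)=\min_\beta\ \gamma\|\beta\|^2+\sum_t\|c_t-X_t\beta\|^2 .$$
The *clipped ridge forecaster* with offsets $o_i$, features $\phi_i$ and scalar targets $c_i$ predicts $p_i=\mathrm{clip}(o_i+\langle\phi_i,a_i\rangle)$. Here $a_i$ minimizes $\|a\|^2+\sum_{j<i}(c_j-o_j-\langle\phi_j,a\rangle)^2$. The following facts are standard (see [20]), and App. A recalls their proof.

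**Proposition 2 (Ridge Identities and Regret).**

*(a) We have $\sum_tF(c_t-X_tb_t,K_t)=\mathrm{OPT}(c)$ and $\sum_t\mathrm{ld}(K_t)=\ln\det(\Sigma_{T+1}/\gamma)\le3\Lambda\min(nT,d)$.*

*(b) For targets in $[-1,1]$, the clipped ridge forecaster satisfies $\sum_i(c_i-p_i)^2\le F(c-o,K)+4\,\mathrm{ld}(K)$, where $K$ is the Gram matrix of the features.*

## 4 A SHARPER AGGRESSIVE METHOD

Alg. 1 turns a square-loss forecaster into a parameter-free method for Lipschitz losses. The forecaster tries to predict the negative derivative of the loss, and the method bets on this forecast.

> **Algorithm 1** Betting on a Forecaster
>
> **Initialize** the wealth $u=\epsilon$.
> **For** each task $t$, restart the algorithm of Prop. 1, with iterates $z_{t,i}$. **For** $i=1,\dots,n$:
> 1. Receive $x_{t,i}$ and obtain a forecast $p_{t,i}\in[-1,1]$.
> 2. Predict $\hat y_{t,i}=u\,p_{t,i}/2+\langle x_{t,i},z_{t,i}\rangle$.
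> 3. Take a subgradient $s_{t,i}$ of $\ell(\cdot,y_{t,i})$ at $\hat y_{t,i}$.
> 4. Give the target $c_{t,i}=-s_{t,i}$ to the forecaster, and give $s_{t,i}x_{t,i}$ to the algorithm of Prop. 1.
> 5. Update $u\leftarrow u(1+c_{t,i}p_{t,i}/2)$.
>
> After each task, round $u$ down so that $T\ln(u/\epsilon)$ is an integer.

**Proposition 3 (Across-Tasks Regret Bound for Alg. 1).** *Suppose that $\sum_{t,i}(c_{t,i}-p_{t,i})^2\le\mathrm{OPT}(c)+\mathcal R$ with $\mathcal R\ge0$. Then, for all $w_1,\dots,w_T$ and $\theta$,*
$$\mathrm{Reg}(w_1,\dots,w_T)\le\mathrm A(\theta)+\epsilon+H(\theta)\Big(\sqrt{\mathcal R}+3+2\sqrt{\ln(1+H(\theta)/\epsilon)}\Big).$$

**Proof.** Let $G=\sum_{t,i}c_{t,i}x_{t,i}$, $\Sigma=\Sigma_{T+1}$ and $H=H(\theta)=\|\theta\|_\Sigma$, and let $u$ be the final wealth. The gains in step 5 add up to at least $u-\epsilon$. Convexity and Prop. 1, applied to $w_t-\theta$, give
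$$\mathrm{Reg}\le\mathrm A(\theta)+\epsilon-u+\langle G,\theta\rangle\le\mathrm A(\theta)+\epsilon-u+H\|G\|_{\Sigma^{-1}} .$$
This settles the case $H=0$, so let $H>0$. For $|c|,|p|\le1$,
$$\ln(1+cp/2)\ge cp/2-p^2/4=\tfrac14\big(c^2-(c-p)^2\big).$$
Also $\sum c_{t,i}^2-\mathrm{OPT}(c)=\|G\|^2_{\Sigma^{-1}}$, and the roundings reduce $\ln u$ by at most one in total. Hence $\|G\|^2_{\Sigma^{-1}}\le\mathcal R+4+4\ln(u/\epsilon)$. To conclude, use $\ln(u/\epsilon)\le\ln(1+H/\epsilon)+u/H$ and $2\sqrt{uH}\le u+H$. ∎

**Corollary 4 (Aggressive Regret Bound).** *Let $p_{t,i}=\mathrm{clip}\langle x_{t,i},b\rangle$, where $b$ is the ridge solution with parameter $\gamma$ on all earlier points. Then Prop. 3 holds with $\mathcal R=12\Lambda\min(nT,d)$.*

**Proof.** Apply Prop. 2 with zero offsets and features $x_{t,i}/\sqrt\gamma$. ∎

This method has the shape of the aggressive method of [6]. Its prediction is a within-task correction plus the prediction of a bias $ub/2$, now clipped at level $u/2$. One vector and one scalar are handed over at each step. We next ask what happens if the hand-over occurs once per task.

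## 5 LOWER BOUNDS FOR LAZY METHODS

Both lower bounds use one construction, which fits many unrelated regression problems into a single weight vector.

Take positive integers $h,J,k$ with $h+Jk\le d$ and $J\le T$. Let $U_1,\dots,U_J\in\{\pm1\}^{h\times k}$ have independent uniform entries. We work in $\mathbb R^h\oplus(\mathbb R^k)^J$, and we let $e_a$ denote a standard basis vector. The inputs of *type* $j$ are
$$x_{a,j}=\frac1{\sqrt2}\Big(e_a,\ -\frac1{\sqrt{Jk}}\big(\mathbf 1\{j'\ne j\}\,U_{j'}^\top e_a\big)_{j'=1}^J\Big),\qquad a=1,\dots,h.$$
They have norm at most one. For $v=(v_1,\dots,v_J)\in(\mathbb R^k)^J$, put
$$\theta(v)=\sqrt2\Big(\sum_jU_jv_j,\ \sqrt{Jk}\,v\Big).$$
In the inner product all terms with $j'\ne j$ cancel, so
$$\langle x_{a,j},\theta(v)\rangle=(U_jv_j)_a. \tag{2}$$
If each $v_j$ is $\pm\alpha$ times a basis vector, then
$$\|\theta(v)\|^2\le2\alpha^2J^2(h+k)\le\alpha^2Q^2. \tag{3}$$

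The inputs of type $j$ depend only on $U_{-j}=(U_{j'})_{j'\ne j}$. The correct predictions depend on the missing matrix $U_j$, which is visible in the inputs of every other type.

Call a deterministic method a **frozen-bias method** if $\hat y_{t,i}=f_t(x_{t,i})+\psi_{t,i}$. Here $f_t$ is any function determined by the earlier tasks. The correction $\psi_{t,i}$ is a function of $x_{t,i}$ and of the earlier inputs, labels and subgradients of task $t$. The lazy method of [6] has this form, with $f_t=\langle\cdot,\theta_t\rangle$. No limit is placed on the precision of $f_t$.

**Theorem 5 (Lower Bound for a Frozen Bias).** *Let $\ell(\hat y,y)=-y\hat y$ with $|y|\le1$. For every frozen-bias method there are data and a vector $\theta$, with $\|\theta\|\le Q$ and all $|\langle x_{t,i},\theta\rangle|\le1$, such that*
$$\mathrm{Reg}(\theta)\ge\tfrac1{12}\sqrt{\min(n,d)\min(T,d)\,nT}.$$

**Proof.** Take $k=1$, $h=\min(n,\lfloor d/2\rfloor)$ and $J=\min(T,\lfloor d/2\rfloor)$. Put $q=\lfloor n/h\rfloor$ and $q'=\lfloor T/J\rfloor$. Independently of the matrices, draw independent uniform signs $\sigma_t$ and uniform vectors $\zeta_1,\dots,\zeta_h\in\{\pm1\}^q$. Let $\xi_a=\zeta_a$ if the entries of $\zeta_a$ have nonnegative sum, and $\xi_a=-\zeta_a$ otherwise.

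We use $q'$ tasks of each type. A task $t$ of type $j$ shows each input $x_{a,j}$ exactly $q$ times, with label vector $\sigma_t(U_j)_a\,\xi_a$. All remaining points are null.

The sign $\sigma_t$ is independent of $f_t$, the matrices and the $\xi_a$. Hence $\mathbb E[y_{t,i}f_t(x_{t,i})]=0$. The signs $(U_j)_a$ are uniform and independent of the inputs of task $t$. Given those inputs, the labels of its non-null points are therefore independent uniform signs. The subgradients are the negated labels, so $\mathbb E[y_{t,i}\psi_{t,i}]=0$. The method has expected loss zero.

Let $v_j\in\{\pm1\}$ be the sign of the sum of the $\sigma_t$ of type $j$, and let $\theta=\theta(v)$. By (2), the loss of $\theta$ is
$$-\Big(\sum_j\Big|\sum_{t\text{ of type }j}\sigma_t\Big|\Big)\Big(\sum_a|\mathbf 1^\top\zeta_a|\Big).$$
Khintchine's inequality [19] states that $\mathbb E|\langle\zeta,z\rangle|\ge\|z\|/\sqrt2$ for a uniform sign vector $\zeta$. So the expected regret is at least $\frac12Jh\sqrt{qq'}\ge\frac14\sqrt{hJnT}$. Use $\lfloor d/2\rfloor\ge d/3$ and choose an outcome whose regret is at least the mean. ∎

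On these data $H(\theta)^2\le nT+1$. With $\epsilon=1$, the method of Cor. 4 has regret $O(\sqrt{\Lambda\min(nT,d)\,nT})$. It has the same additive form and differs in refreshing $f_t$ at every step. For $n=T=d$ its average regret is $O(\sqrt{\ln d/d})$, while every frozen-bias method can be forced to have average regret $1/12$.

One might hope to escape by also learning step sizes, or by using a richer within-task algorithm. The next theorem covers all such changes.

**Theorem 6 (Lower Bound for $M$ Bits).** *Let $M\ge d$ and consider any lazy method with $M$ bits.*

*(a) For the absolute loss and any $H>0$, there are data and a vector $\theta$ with $H(\theta)\le H$ such that $\mathbb E\,\mathrm{Reg}(\theta)\ge c_0H\sqrt\Gamma$.*

*(b) For the square loss, there are data and a vector $\theta$ with $\|\theta\|\le Q$ such that $\mathbb E\,\mathrm{Reg}(\theta)\ge c_0\Gamma$.*

**Proof Sketch.** Take $h\approx d/2$ and let $k$ be a large multiple of $M/d$. Let $v_j$ select a random column of $U_j$. Before type $j$ occurs, the meta-algorithm may know $U_j$, but it does not know which column matters. It can therefore convey only $M/k$ bits about that column. The within-task algorithm is left with an almost fresh problem of dimension $h$. There is room for about $d/k\approx d^2/M$ types. The full proof is in App. B. ∎

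## 6 AN OPTIMAL LAZY METHOD

In the construction above, the within-task algorithm does not know in which directions the bias is unreliable. The matrix $\Sigma_t^{-1}$ contains this information. Alg. 2 hands over $r$ random vectors whose covariance is proportional to it. A second forecaster, with a small initial weight, takes over when these directions do not suffice.

> **Algorithm 2** Lazy Forecaster with $r$ Directions, $1\le r\le d$
>
> **Meta-algorithm, before task $t$.**
> 1. Draw a fresh uniform $\Xi_t\in\{\pm1\}^{d\times r}$ and set $S_t=\sqrt{8/r}\,\Sigma_t^{-1/2}\Xi_t$.
> 2. Round the entries of $b_t$ and $S_t$ to multiples of $Q^{-8}/d$. Hand over the results $\tilde b_t$ and $\tilde S_t$.
>
> **Within-task algorithm.**
> 1. Run two clipped ridge forecasters, both with offsets $\langle x_{t,i},\tilde b_t\rangle$. The first has features $\tilde S_t^\top x_{t,i}$, and the second has features $Q^3x_{t,i}$.
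> 2. Output the weighted average $p_{t,i}$ of their forecasts. The initial weights are $T/(T+1)$ and $1/(T+1)$. A forecaster that incurs square loss $L$ has its weight multiplied by $\exp(-L/8)$.

When Alg. 2 is used inside Alg. 1, the rounded wealth is handed over too. The meta-algorithm recovers the wealth and the targets by replaying the earlier tasks.

**Theorem 7 (Across-Tasks Regret Bound for Alg. 2).** *Let $M\ge C_0d\Lambda$ and $r=\min\{d,\lfloor M/(C_0d\Lambda)\rfloor\}$. Both of the following methods are lazy with $M$ bits.*

*(a) Alg. 1 with the forecaster of Alg. 2 satisfies, for all $w_1,\dots,w_T$ and $\theta$,*
$$\mathbb E\,\mathrm{Reg}(w_1,\dots,w_T)\le\mathrm A(\theta)+\epsilon+C\,H(\theta)\sqrt{\Lambda^3\Gamma+\ln(1+H(\theta)/\epsilon)} .$$

*(b) For the square loss, Alg. 2 with targets $c_{t,i}=y_{t,i}$ satisfies $\mathbb E\,\mathrm{Reg}(\theta)\le C\Lambda^3\Gamma$ whenever $\|\theta\|\le Q$.*

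**Proof Sketch.** The first forecaster uses a kernel of rank at most $r$, which cannot dominate $K_t$ in general. We show that the shortfall is covered by a fraction $\lambda_t$ of the advantage of the second forecaster, where $\mathbb E\lambda_t$ is about $\mathrm{ld}(K_t)/r$. The weighted average competes with every convex combination of the two loss bounds. It therefore pays only the fraction $\lambda_t$ of the second forecaster's cost $O(m\Lambda)$, without knowing $\lambda_t$. By Prop. 2(a), the fractions add up to $O(d\Lambda/r)$. The full proof is in App. C. ∎

Thms. 6 and 7 match up to logarithmic factors and the additive term $2\epsilon$. The method needs neither the size of $\theta$ nor the spread of the tasks. The two theorems also determine the effect of every intermediate update frequency.

**Corollary 8 (Regret and Update Frequency).** *Let $T\ge d$ and $M\ge C_0d\Lambda$, and let $\tau$ divide $n$. Suppose that $M$ new bits are handed over before each block of $\tau$ points. For the absolute loss, the minimax regret against a common vector with $H(\theta)\le H$ is, up to logarithmic factors,*
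$$H\sqrt{d+d^2\min(\tau,d)/M}.$$

**Proof.** For the upper bound, treat the blocks as tasks in Thm. 7(a) and take $\epsilon=H$. For the lower bound, apply Thm. 6(a) to tasks of length $\tau$ and pad them with null points. The additional messages then arrive when only null points remain. In both cases the first entry of the minimum defining $\Gamma$ is at least half the second. ∎

For messages of the size of one vector, this rate is $H\sqrt{d\min(\tau,d)}$.

## 7 STATISTICAL META-LEARNING SETTING

Now each task is a distribution $\mu$, drawn independently from an environment $\pi$, and its dataset consists of $n$ independent samples. A **meta-learner with $M$ bits** maps $T$ training datasets to a string of $M$ bits. A within-task algorithm maps this string and the dataset of a new task $\mu\sim\pi$ to an arbitrary predictor $\hat f$. A shared seed is again allowed.

We assume that the risk $\mathcal L_\mu(f)=\mathbb E_{(x,y)\sim\mu}\,\ell(f(x),y)$ is finite on linear predictors and has a minimizer $w_\mu$ among them. Define the excess transfer risk and the signal size by
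$$\mathcal E=\mathbb E\big[\mathcal L_\mu(\hat f)-\mathcal L_\mu(\langle\cdot,w_\mu\rangle)\big],\qquad B(\theta)^2=\mathbb E_{\mu\sim\pi}\mathbb E_{x\sim\mu}\langle x,\theta\rangle^2+\frac{\gamma\|\theta\|^2}{nT}.$$
An environment has *zero variance around $\theta$* if $\theta$ is the unique minimizer for every task.

**Theorem 9 (Minimax Transfer Risk).**

*(a) Let $M\ge d$ and $B>0$. For the absolute loss and every meta-learner with $M$ bits, there is an environment with zero variance around some $\theta$ such that $B(\theta)\le B$ and*
$$\mathcal E\ge c_0B\sqrt{\Gamma/(nT)}.$$

*(b) Let $M\ge C_0d\Lambda$. There is a meta-learner with $M$ bits such that, for every environment and every $\theta$,*
$$\mathcal E\le\frac{\mathbb E_\mu\,\varphi(\|w_\mu-\theta\|)}n+\frac\epsilon{nT}+C\,B(\theta)\sqrt{\frac{\Lambda^3\Gamma+\ln\big(1+B(\theta)\sqrt{nT}/\epsilon\big)}{nT}} .$$

*(c) Let $M\ge C_0d\Lambda$. For the square loss, the minimax value of $\mathcal E$ over zero-variance environments with $\|\theta\|\le Q$ lies between $c_0\Gamma/(nT)$ and $C\Lambda^3\Gamma/(nT)$.*

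The proof is in App. D. Ignoring logarithms, the rate for the absolute loss has three regimes.

- If $T\le d^2/M$, it is $B\sqrt{m/n}$, as for a single task.
- If $T\ge d^2/M$ and $M\le dm$, it is $B\sqrt{d/(nT)}\cdot\sqrt{dm/M}$. Each training task counts as a fraction $M/(dm)$ of a task.
- If $M\ge dm$, it is $B\sqrt{\min(nT,d)/(nT)}$, the average regret of the aggressive method.

The optimal predictor for the whole environment is a single vector. The additional bits are needed to describe what the training tasks have left undetermined.

## 8 CONCLUSION

We determined, up to logarithmic factors, how the cost of learning a common vector depends on the size of the meta-parameter and on how often it is refreshed. For $T\ge d$, a lazy method needs about $\min(n,d)$ vectors to match an aggressive one.

Several questions remain. Thm. 7 uses randomization and inputs fixed in advance, and we do not know the trade-off for deterministic methods. For $T\gg d^2/M$, the absolute-loss instances of Thms. 6 and 9 concentrate the signal on a small fraction of the tasks. The optimal $M$-bit rate for that loss under a uniform bound on $|\langle x,\theta\rangle|$ is open, although Thm. 5 and the square-loss lower bounds already hold under such a bound. We have not tried to optimize the logarithms.

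## References

[1] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[2] A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

[3] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[4] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[5] G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.

[6] G. Denevi, D. Stamos, and M. Pontil. Online parameter-free learning of multiple low variance tasks. *UAI*, 2020. arXiv:2007.05732.

[7] G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.*, 1994.

[8] M. Khodak, M.-F. Balcan, and A. Talwalkar. Provable guarantees for gradient-based meta-learning. *ICML*, 2019.

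[9] M. Konobeev, I. Kuzborskij, and C. Szepesvári. A distribution-dependent analysis of meta-learning. *ICML*, 2021.

[10] W. Kotłowski. Scale-invariant unconstrained online learning. *ALT*, 2017.

[11] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] H. Li, J. Wu, and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.

[14] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. *NeurIPS*, 2016.

[15] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[16] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[17] N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. *ICML*, 2020.

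[18] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[19] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[20] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

[21] Information required to preserve past learning. arXiv:2612.50215.

## APPENDIX

App. A proves the ridge identities. App. B and App. C prove the online lower and upper bounds, and App. D transfers them to the statistical setting.

## A PROOF OF PROP. 2

(a) The ridge objective of the first $t-1$ blocks equals its minimum plus $\|\beta-b_t\|^2_{\Sigma_t}$. Adding block $t$ raises the minimum by
$$\min_\beta\ \|\beta-b_t\|_{\Sigma_t}^2+\|c_t-X_t\beta\|^2=F(c_t-X_tb_t,K_t).$$
Also $\det\Sigma_{t+1}=\det\Sigma_t\cdot\det(I+K_t)$. Both identities follow by telescoping. At most $\min(nT,d)$ eigenvalues of $\Sigma_{T+1}/\gamma$ differ from one, and each is at most $1+nTQ^2\le Q^3$.

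(b) The two identities in (a) need no bounds on the data. Apply them with regularization parameter one, blocks consisting of a single feature vector, and targets $c_i-o_i$. Let $\rho_i$ be the unclipped residual and $\kappa_i$ the scalar kernel of block $i$. We obtain $\sum_i\rho_i^2/(1+\kappa_i)=F(c-o,K)$ and $\sum_i\ln(1+\kappa_i)=\mathrm{ld}(K)$. Finally,
$$(c_i-p_i)^2\le\min(\rho_i^2,4)\le\frac{\rho_i^2+4\kappa_i}{1+\kappa_i}\le\frac{\rho_i^2}{1+\kappa_i}+4\ln(1+\kappa_i).\qquad∎$$

## B PROOF OF THM. 6

We start with a version of Assouad's argument that allows side information. Mutual information is measured in nats.

**Lemma 10 (Prediction with Little Side Information).** *Let $\mathbf u$ be uniform on $\{\pm1\}^h$, and let $W$ satisfy $I(\mathbf u;W)\le h/16$. For $N\ge1$ put $\delta=\min\{1,\sqrt{h/(16N)}\}$. An observation is a pair $(a,y)$ with $y=\alpha\xi\mathbf u_a$. Here $\alpha>0$, the index $a$ is uniform, and $\xi$ is a sign with mean $\delta$, both drawn independently of everything else. Let $f\in\mathbb R^h$ be a function of $W$ and at most $N$ observations. Then a fresh observation satisfies*
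$$\mathbb E\big[|f_a-y|-|\alpha\mathbf u_a-y|\big]\ge\alpha\delta/2 .$$
*If $\alpha=1$, it also satisfies $\mathbb E[(f_a-y)^2-(\delta\mathbf u_a-y)^2]\ge3\delta^2/4$.*

**Proof.** Let $V$ consist of $W$ and the observations. By the chain rule, each observation adds at most $\ln2-\mathrm{Ent}(\xi)\le\delta^2$ to the information about $\mathbf u$, where $\mathrm{Ent}$ denotes entropy. Thus $I(\mathbf u;V)\le h/8$. Put $\bar{\mathbf u}=\mathbb E[\mathbf u\mid V]$. Independence of the coordinates and Pinsker's inequality give
$$h/8\ge\sum_aI(\mathbf u_a;V)\ge\tfrac12\sum_a\mathbb E\,\bar{\mathbf u}_a^2 .$$
For a uniform index $a$ this means $\mathbb E\,\bar{\mathbf u}_a^2\le1/4$.

For the absolute loss, we may first project $f_a$ on $[-\alpha,\alpha]$. Then $|f_a-y|=\alpha-f_ay/\alpha$, and the excess is
$$\delta\,\mathbb E[\alpha-f_a\bar{\mathbf u}_a]\ge\alpha\delta(1-\mathbb E|\bar{\mathbf u}_a|)\ge\alpha\delta/2 .$$
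For the square loss, the excess is $\mathbb E(f_a-\delta\mathbf u_a)^2\ge\delta^2(1-\mathbb E\,\bar{\mathbf u}_a^2)\ge3\delta^2/4$. ∎

Put $\Gamma_1=\min(nT,d)$ and $\Gamma_2=m\min(T,d^2/M)$. Then $\Gamma\le\Gamma_1+\Gamma_2$, so it suffices to prove the theorem for each of these two quantities. We use random instances, and averaging then yields a fixed one.

**The term $\Gamma_1$.** Let $h=d$ and $N=2nT$. Let every point be an observation as in Lemma 10, with input $e_a$, and let $W$ be the seed. Note that $nT\delta^2\ge\Gamma_1/32$.

For the absolute loss take $\alpha=H/\sqrt{2nT}$ and $\theta=\alpha\mathbf u$. Then $H(\theta)\le H$, and the expected regret is at least $nT\alpha\delta/2=H\sqrt{nT\delta^2/8}$. For the square loss take $\alpha=1$ and $\theta=\delta\mathbf u$. The expected regret is at least $3nT\delta^2/4$.

**The term $\Gamma_2$.** Let $h=\lfloor d/2\rfloor\ge d/3$. If $M>h^2/32$, then $\Gamma_2\le288m\le288\Gamma_1$ and nothing more is needed. Otherwise put
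$$k=\lceil16M/h\rceil,\qquad J=\min(T,\lfloor h/k\rfloor),\qquad N=n.$$
Then $k\le32M/h\le h$ and $\lfloor h/k\rfloor\ge h^2/(64M)$. Since $n\delta^2\ge m/48$, we have
$$nJ\delta^2\ge\Gamma_2/C. \tag{4}$$

Use the construction of Sec. 5. Independently of the matrices, draw independent uniform indices $l_1,\dots,l_J\in\{1,\dots,k\}$, and let $\mathbf u^j=U_je_{l_j}$. A point of type $j$ is $(x_{a,j},\alpha\xi\mathbf u^j_a)$, with $a$ and $\xi$ as in Lemma 10. For the absolute loss let $v_j=\alpha e_{l_j}$. For the square loss let $\alpha=1$ and $v_j=\delta e_{l_j}$. By (2), the single vector $\theta=\theta(v)$ makes the comparison predictions of Lemma 10 on every type.

Suppose that a meta-parameter $\omega$ is computed from datasets of types other than $j$. Then $l_j$ is independent of the triple formed by the seed, the matrices and $\omega$. Put $W=(\text{seed},U_{-j},\omega,l_j)$. The columns of $U_j$ are independent of each other and of $(\text{seed},U_{-j})$, and $\mathbf u^j$ is independent of $l_j$. Therefore
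$$I(\mathbf u^j;W)=\frac1k\sum_{l=1}^kI(U_je_l;\omega\mid\text{seed},U_{-j})\le\frac1kI(U_j;\omega\mid\text{seed},U_{-j})\le\frac Mk\le\frac h{16}. \tag{5}$$
The input $x_{a,j}$ is a function of $a$ and $W$. Hence Lemma 10 applies to every predictor computed from the seed, $\omega$ and at most $n$ points of type $j$.

Let task $j$ have type $j$ for $j\le J$, and let the other tasks be null. Null points contribute nonnegative regret. For the absolute loss take $\alpha=H/\sqrt{2nJ}$. By (2) and (3), $H(\theta)^2\le\alpha^2(nJ+1)\le H^2$. The expected regret is at least
$$nJ\alpha\delta/2=H\sqrt{nJ\delta^2/8}.$$
For the square loss, (3) gives $\|\theta\|\le Q$, and the expected regret is at least $3nJ\delta^2/4$. Now apply (4). ∎

## C PROOF OF THM. 7

The first lemma is a one-sided estimate in the spirit of the small-ball method [15].

**Lemma 11 (One-Sided Sketch).** *Let $P\in\mathbb R^{d\times n}$ be fixed and let $\Xi\in\{\pm1\}^{d\times r}$ be uniform. There is a random variable $\Delta$ with $\mathbb E\Delta^2\le16\|P\|_F^2/r$ such that*
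$$\|Pz\|^2\le\frac4r\|\Xi^\top Pz\|^2+4\Delta^2\|z\|^2\qquad\text{for all }z.$$

**Proof.** Let $\xi_1,\dots,\xi_r$ be the columns of $\Xi$, and define
$$\Delta=\sup_{\|z\|\le1}\Big|\frac1r\sum_j|\langle\xi_j,Pz\rangle|-\mathbb E|\langle\xi_1,Pz\rangle|\Big| .$$
The inequalities of Khintchine and Cauchy–Schwarz give $\|Pz\|/\sqrt2\le\|\Xi^\top Pz\|/\sqrt r+\Delta\|z\|$. Squaring gives the stated inequality.

Symmetrization [12, Lemma 6.3] replaces the centered sum by a sum with independent signs $\sigma_j$. Contraction [12, Thm. 4.12] then removes the inner absolute values. Each step costs a factor of at most two in the $L^2$ norm of the supremum. Hence
$$\mathbb E\Delta^2\le16\,\mathbb E\Big\|\frac1r\sum_j\sigma_jP^\top\xi_j\Big\|^2=\frac{16\|P\|_F^2}r.\qquad∎$$

Fix a task and drop its index. Define
$$\hat K=XSS^\top X^\top,\qquad F_1(\rho)=F(\rho,\hat K),\qquad F_2(\rho)=F(\rho,Q^6XX^\top).$$
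We will use $Q\ge4nT$ and $\|S\|_F^2\le8dQ^2\le4Q^3$. Comparing the ridge objective at $b$ and at zero also gives $\|b\|^2\le nTQ^2\le Q^3/4$.

**Lemma 12 (Interpolating the Two Forecasters).** *There is $\lambda\in[0,1]$, depending only on the inputs and on $\Xi$, such that for all $\rho\in\mathbb R^n$*
$$(1-\lambda)F_1(\rho)+\lambda F_2(\rho)\le F(\rho,K),\qquad\text{and}\qquad\mathbb E\lambda\le\frac{128}r\Big(\mathrm{ld}(K)+\frac1T\Big).$$
*Moreover, $F_2(\rho)\le F(\rho,K)$ for all $\rho$.*

**Proof.** We have $\hat K+QK\preceq5Q^3XX^\top\preceq Q^6XX^\top$. Therefore
$$F_2(\rho)\le F(\rho,\hat K+QK)\le F(\rho,K). \tag{6}$$

Let $\Pi=I-(I+QK)^{-1}$ and $D=(K+\Pi)^{1/2}$. The matrices $D$, $K$ and $X^\top$ have the same kernel. With $D^+$ the pseudoinverse, the matrix $P=\Sigma^{-1/2}X^\top D^+$ thus satisfies $PD=\Sigma^{-1/2}X^\top$. Summing over the positive eigenvalues $\nu$ of $K$,
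$$\|P\|_F^2=\sum_\nu\frac{1+Q\nu}{1+Q+Q\nu}\le\sum_\nu\Big(\frac1Q+\frac\nu{1+\nu}\Big)\le\frac1T+\mathrm{ld}(K).$$
Lemma 11, applied to the vectors $z=Dv$, gives
$$K\preceq\tfrac12\hat K+4\Delta^2(K+\Pi). \tag{7}$$
Set $\lambda=\min(1,8\Delta^2)$, which satisfies the bound on the expectation. If $\lambda=1$, the claim follows from (6). Otherwise $4\Delta^2<1/2$, and (7) implies $K\preceq\hat K+\lambda\Pi$.

Let $v=(I+\hat K)^{-1}\rho$. Then $\rho=v+\hat Kv$ and $F_1(\rho)=\|v\|^2+v^\top\hat Kv$. Using this $v$ in (1),
$$F(\rho,K)\ge F_1(\rho)-\lambda\,v^\top\Pi v .$$
On the other hand, (6) and (1) give
$$\begin{aligned}F_2(\rho)&\le\max_w\ \big[2\langle w,v\rangle-w^\top(I+QK)w\big]+\big[2w^\top\hat Kv-w^\top\hat Kw\big]\\&\le v^\top(I+QK)^{-1}v+v^\top\hat Kv=F_1(\rho)-v^\top\Pi v .\end{aligned}$$
Hence $(1-\lambda)F_1(\rho)+\lambda F_2(\rho)\le F_1(\rho)-\lambda v^\top\Pi v\le F(\rho,K)$. ∎

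We now prove the theorem.

**Size of the meta-parameter.** The $d(r+1)$ entries of $b$ and $S$ have magnitude at most $Q^2$, so each rounded entry takes $O(\Lambda)$ bits. The integer $T\ln(u/\epsilon)$ has magnitude at most $T(nT+1)$ and also takes $O(\Lambda)$ bits. For a suitable $C_0$, the total is at most $C_0dr\Lambda\le M$.

**Rounding.** Put $\rho=c-Xb$, $\tilde\rho=c-X\tilde b$ and $\tilde K=X\tilde S\tilde S^\top X^\top$. Both $\|\tilde b-b\|$ and $\|\tilde S-S\|_F$ are at most $Q^{-8}$. Since $\|X\|^2\le n\le Q/4$,
$$\|\rho\|,\|\tilde\rho\|\le Q^2,\qquad\|\rho-\tilde\rho\|\le Q^{-7},\qquad\|\hat K-\tilde K\|\le Q^{-5}.$$
For positive semidefinite $n\times n$ matrices $K',K''$ we have $|\mathrm{ld}(K')-\mathrm{ld}(K'')|\le n\|K'-K''\|$ and
$$|F(\rho,K')-F(\tilde\rho,K'')|\le\|\rho\|^2\|K'-K''\|+(\|\rho\|+\|\tilde\rho\|)\|\rho-\tilde\rho\| .$$
So rounding changes the bound of Prop. 2(b) by at most $3/Q\le1/T$ for either forecaster. Also $\mathrm{ld}(Q^6XX^\top)\le7m\Lambda$. The total losses of the two forecasters on the task therefore satisfy
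$$L^{(1)}\le F_1(\rho)+4\,\mathrm{ld}(\hat K)+1/T,\qquad L^{(2)}\le F_2(\rho)+28m\Lambda+1/T.$$

**Averaging.** For $|c|\le1$, the map $p\mapsto\exp(-(c-p)^2/8)$ is concave on $[-1,1]$. By Jensen's inequality and telescoping, as in [1, Sec. 3.3], the total loss $L$ of the weighted average satisfies
$$\exp(-L/8)\ge\tfrac T{T+1}\exp(-L^{(1)}/8)+\tfrac1{T+1}\exp(-L^{(2)}/8).$$
Hence $L\le L^{(1)}+8/T$ and $L\le L^{(2)}+8\Lambda$. This gives
$$L\le F_1(\rho)+4\,\mathrm{ld}(\hat K)+9/T,\qquad L\le F_2(\rho)+37m\Lambda .$$

**Summing over tasks.** We may combine these two inequalities with weights $1-\lambda_t$ and $\lambda_t$, or use the second alone. Lemma 12 and Prop. 2(a) give $\sum_tL_t\le\mathrm{OPT}(c)+\mathcal R$, where
$$\mathcal R=\min\Big\{37mT\Lambda,\ \ 9+\sum_t\big(4\,\mathrm{ld}(\hat K_t)+37m\Lambda\lambda_t\big)\Big\}.$$
This holds for every target sequence, and $\mathcal R$ depends only on the inputs and the matrices $\Xi_t$. It is therefore harmless that the targets in Alg. 1 depend on these matrices.

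We have $\mathbb E\hat K_t=8K_t$, so concavity gives $\mathbb E\,\mathrm{ld}(\hat K_t)\le\mathrm{ld}(8K_t)\le8\,\mathrm{ld}(K_t)$. Moreover, $\sum_t\mathrm{ld}(K_t)\le3d\Lambda$ and $1/r\le1/d+2C_0d\Lambda/M$. Thus
$$\mathbb E\mathcal R=O\Big(\min\Big\{mT\Lambda,\ d\Lambda+\frac{dm\Lambda^2}r\Big\}\Big)=O(\Lambda^3\Gamma).$$
Part (a) follows from Prop. 3 and Jensen's inequality. Part (b) follows from $\mathrm{Reg}(\theta)\le\gamma\|\theta\|^2+\mathcal R\le1+\mathcal R$. ∎

## D PROOF OF THM. 9

**Upper bounds.** We use the online-to-batch conversion of [6, App. D]. Run the method of Thm. 7 on the training tasks, and hand over $\omega_t$ for a uniformly random $t\in\{1,\dots,T\}$. On the new dataset, let $f_i(x)$ be the prediction that the within-task algorithm would make at step $i$ on input $x$. Output $\hat f=\frac1n\sum_if_i$.

For each fixed $t$, the new task and training task $t$ have the same joint law with $\omega_t$. Given the task, $f_i$ is independent of the $i$-th point. Convexity of the loss therefore gives
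$$\mathcal E\le\frac1{nT}\,\mathbb E\,\mathrm{Reg}(w_{\mu_1},\dots,w_{\mu_T}).$$
Thm. 7(b) now gives the upper bound in (c). For (b), apply Thm. 7(a) and note that $\mathbb EH(\theta)^2=nTB(\theta)^2$. By the inequalities of Cauchy–Schwarz and Jensen,
$$\mathbb E\Big[H(\theta)\sqrt{\Lambda^3\Gamma+\ln(1+H(\theta)/\epsilon)}\Big]\le B(\theta)\sqrt{nT}\sqrt{\Lambda^3\Gamma+\ln\big(1+B(\theta)\sqrt{nT}/\epsilon\big)} .$$

**Lower bounds.** We reuse the two constructions of App. B. In both, $\langle\cdot,\theta\rangle$ minimizes the risk of every task among all predictors. So the excess risk is nonnegative on every event.

For $\Gamma_1$, the environment consists of a single task. The learner sees $n(T+1)\le N$ observations in total, so Lemma 10 applies. For the absolute loss, $\alpha=B/2$ gives $B(\theta)<B$ and $\mathcal E\ge B\delta/4$. For the square loss, $\mathcal E\ge3\delta^2/4$. Recall that $\delta^2\ge\Gamma_1/(32nT)$.

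For $\Gamma_2$, we may again assume $M\le h^2/32$. Let each type $j\le J$ have probability $1/(2T)$, and give the remaining probability to the null task. With probability at least
$$\frac J{2T}\Big(1-\frac1{2T}\Big)^T\ge\frac J{4T},$$
the new task has a type that did not occur in training. Condition on all $T+1$ types, which are independent of the matrices and the indices $l_j$. On this event (5) holds, and Lemma 10 applies.

For the absolute loss take $\alpha=B\sqrt{T/(2J)}$. By (2) and (3),
$$B(\theta)^2\le\frac{\alpha^2J}{2T}+\frac{\alpha^2}{nT}<B^2,\qquad\text{while}\qquad\mathcal E\ge\frac{J\alpha\delta}{8T}=\frac B{8\sqrt2}\sqrt{\frac{nJ\delta^2}{nT}} .$$
For the square loss, $\mathcal E\ge3J\delta^2/(16T)$. By (4), both bounds have the required order.

It remains to make $\theta$ the unique minimizer. Modify each task so that, with probability $\eta>0$, it emits a noiseless point $(x,\langle x,\theta\rangle)$ with $x$ uniform on $\{e_1/Q,\dots,e_d/Q\}$. These labels have magnitude at most $\alpha$. Every task now has $\theta$ as its unique linear minimizer, and the excess risk remains nonnegative. Conditionally on drawing no such point, the data have their former law. The lower bounds therefore shrink by at most the factor $(1-\eta)^{n(T+1)+1}$, and $B(\theta)^2$ grows by at most $\eta\alpha^2$. Take $\eta$ small enough, and fix an environment by averaging. ∎
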